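\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\uE}{u_{\mathrm{E}}}
\newcommand{\uG}{u_{\mathrm{G}}}

\title{A Pointwise Proof of Identifiability in\\ Measure Transformed Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

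\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the identifiability theorems of Todros and Hero for measure-transformed independent component analysis (MTICA). With at most one Gaussian source, these theorems recover the mixing matrix from two exponentially weighted covariance matrices, or after whitening from one Gaussian-weighted covariance matrix, for almost every choice of test-points. We obtain both from one scalar lemma: the transformed variance of a non-Gaussian source takes each value only at isolated points. The lemma is proved at a single test-point by two applications of Taylor's formula. Neither analyticity nor the uniqueness theorem for moment generating functions is used. The proof also justifies the almost-everywhere step, which is incomplete in the original argument.
\end{abstract}

\section{Introduction}
\label{Intro}
Independent component analysis (ICA) seeks to recover an invertible matrix from the distribution of its product with a vector of independent sources. When no two sources are Gaussian, this is possible up to the order and scale of the columns \citep{Comon}. Measure-transformed ICA (MTICA), due to \citet{TH}, turns the recovery into an eigenvalue problem. The distribution of the observations is reweighted by a function that depends on a test-point, and the mixing matrix is read off from the reweighted covariances. Its main theoretical result is that the relevant eigenvalues are distinct for almost every choice of test-points. This is Theorem 4 of that paper for Gaussian weights, and Theorem 2 for the exponential weights of \citet{Yeredor}.

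Related eigenvalue arguments are either qualitative or quantitative. The qualitative ones diagonalize the Hessian of a log-density or of a log-characteristic function \citep{Lin,Theis,HKM}. They aim at identifiability of the model, for which one point with distinct eigenvalues is enough. The quantitative ones bound eigenvalue gaps at random test-points through a cumulant expansion about the origin \citep{GVX,VX}. They assume moment bounds and a cumulant bounded away from zero. The MTICA theorems concern almost every test-point and, for Gaussian weights, allow both discrete and heavy-tailed sources.

A second body of work concerns a single reweighted variable. In an exponential family the derivatives of the variance are the higher cumulants, and if one member is normal then all are \citep{BH,Morris}. A Gaussian-weighted law is a posterior under Gaussian noise, and in that setting the cumulant identity is given by \citet{DPS}. \citet{MM} observe that the posterior is Gaussian at any point where all higher derivatives of the posterior mean vanish. Their observation is the closest precedent for our argument, and it corresponds to the middle step of the proof of Lemma \ref{Level}. We claim no novelty for these scalar facts, and we prove what we use of them.

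In this paper we show that this pointwise view gives the MTICA theorems directly. Todros and Hero first characterize the Gaussian law by constancy of the transformed variance on an interval. We instead look at one non-isolated point of a level set of that variance. All higher cumulants vanish there, so the source is Gaussian. The gains are the following.
(1) One lemma serves both families of weights, and the two characterization theorems of \citet{TH} become consequences instead of prerequisites.
(2) The uniqueness theorem for moment generating functions is replaced by a one-line estimate.
(3) The level sets are countable from the outset. There is no need to pass from intervals to sets of positive measure, a step that requires an additional analyticity argument in the original proof.

Section \ref{Review} recalls the setting, and Section \ref{Variance} states the lemma. Sections \ref{Exp} and \ref{Gauss} give the theorems for exponential and Gaussian weights. Section \ref{Compare} compares the proof with the earlier one, and Section \ref{Concl} concludes. The proofs are collected in the Appendices.

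\section{Measure transformed ICA: Review}
\label{Review}
\subsection{Preliminaries}
Let $\bX$ be a random vector in $\R^p$ with law $P_{\bX}$, and let $u>0$ satisfy $\E[u(\bX)]<\infty$. The MT-function $u$ generates the probability measure
\[
Q^{(u)}_{\bX}(d\bx)\triangleq\frac{u(\bx)}{\E[u(\bX)]}\,P_{\bX}(d\bx),
\]
whose covariance matrix $\bSig^{(u)}_{\bX}$ is the MT-covariance. The exponential and Gaussian MT-functions, with test-point $\bt\in\R^p$ and width $\tau>0$, are
\[
\uE(\bx;\bt)\triangleq\exp(\bt^T\bx),\qquad
\uG(\bx;\bt,\tau)\triangleq\exp\left(-\frac{\|\bx-\bt\|^2}{2\tau^2}\right).
\]

Beyond calculus and basic integration, we use two textbook facts \citep[Sections 18 and 26]{Billingsley}. First, a probability measure on $\R$ is determined by its characteristic function, which for $N(0,c)$ is $e^{-cs^2/2}$. Second, by Fubini's theorem, a Borel subset of $\R^k\times\R^l$ is Lebesgue null if its section over every point of $\R^l$ is null.

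\subsection{Independent component analysis}
The ICA model and its whitened form are
\[
\bX=\bA\bS,\qquad \bZ=\bU\bS,
\]
where $\bA\in\R^{p\times p}$ is invertible, $\bU\in\R^{p\times p}$ is orthogonal, and $p\geq2$. The sources $S_1,\ldots,S_p$ are mutually independent, meaning that $P_{\bS}$ is the product of their laws, and none is almost surely constant. Whitening presupposes finite variances, normalized to one, but our proofs do not use this.

\section{The measure-transformed variance}
\label{Variance}
\subsection{A common form for the two transforms}
Fix $a\geq0$ and a non-constant real random variable $Y$. Put
\[
K(\theta)\triangleq\log\E\left[\exp(\theta Y-aY^2)\right].
\]
By convexity of the exponential, the set where $K$ is finite is an interval. Let $I$ be its interior. If $a>0$ the integrand is bounded, so $I=\R$. For $\theta\in I$ define the probability measure
\begin{equation}
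\label{Tilt}
Q_\theta(dy)\triangleq\exp\left(\theta y-ay^2-K(\theta)\right)P_Y(dy).
\end{equation}
For real $m$, the integral $\int e^{h(y-m)}Q_\theta(dy)$ equals $\exp(K(\theta+h)-K(\theta)-mh)$. It is finite for $h$ near $0$, so dominated convergence allows repeated differentiation under the integral sign. Thus $K$ is smooth on $I$ and
\begin{equation}
\label{Moments}
\int(y-m)^n\,Q_\theta(dy)=\left.\frac{d^n}{dh^n}\exp\left(K(\theta+h)-K(\theta)-mh\right)\right|_{h=0}.
\end{equation}
Taking $m=K'(\theta)$ and $n=1,2$ shows that $Q_\theta$ has mean $K'(\theta)$ and variance $K''(\theta)$. This variance is positive, because $Q_\theta$ has the same null sets as $P_Y$.

\begin{Lemma}
\label{Level}
If $Y$ is not Gaussian, then for every $c\in\R$ the set $\{\theta\in I:K''(\theta)=c\}$ consists of isolated points. In particular, it is countable. \textup{[See Appendix \ref{LevelProof} for the proof.]}
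\end{Lemma}

\subsection{Separation of the source variances}
Let $K_k$ and $I_k$ be the function and interval attached to $S_k$, and let $\Theta\triangleq I_1\times\cdots\times I_p$. For $\bth\in\Theta$, the weight
\begin{equation}
\label{Weight}
\exp\left(\bth^T\bs-a\|\bs\|^2\right)=\prod_{k=1}^p\exp\left(\theta_ks_k-as_k^2\right)
\end{equation}
transforms the product measure $P_{\bS}$ into the product of the measures (\ref{Tilt}). The MT-covariance of $\bS$ under this weight is therefore
\begin{equation}
\label{Diag}
\bD_a(\bth)\triangleq\mathrm{diag}\left(K_1''(\theta_1),\ldots,K_p''(\theta_p)\right).
\end{equation}

\begin{Proposition}
\label{Separate}
Suppose that no two sources are Gaussian, and fix $d_1,\ldots,d_p>0$. For almost every $\bth\in\Theta$, the numbers $K_k''(\theta_k)/d_k$, $k=1,\ldots,p$, are distinct. \textup{[See Appendix \ref{SeparateProof} for the proof.]}
\end{Proposition}

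\section{Exponential-MTICA}
\label{Exp}
\subsection{The exponential MT-covariance}
The function $\uE(\bA\bs;\bt)=\uE(\bs;\bA^T\bt)$ is the weight (\ref{Weight}) with $a=0$ and $\bth=\bA^T\bt$. Hence, on the open set $\mathcal{T}\triangleq\{\bt:\bA^T\bt\in\Theta\}$,
\begin{equation}
\label{ExpCov}
\bSig^{(\uE)}_{\bS}(\bA^T\bt)=\bD_0(\bA^T\bt),\qquad
\bSig^{(\uE)}_{\bX}(\bt)=\bA\,\bD_0(\bA^T\bt)\,\bA^T.
\end{equation}
Since $\E[\exp(\bt^T\bX)]=\prod_k\exp K_k(\theta_k)$, the test-points outside $\mathcal{T}$ at which the transform exists lie in finitely many hyperplanes. They do not affect almost-everywhere statements. \citet{TH} assume that $\mathcal{T}$ contains the origin. Here it need only be nonempty.

\subsection{Identifiability from two test-points}
The following contains Theorem 2 of \citet{TH} and the identification that they draw from it.
\begin{Theorem}
\label{ExpTh}
Suppose that no two sources are Gaussian. For every $\bt_2\in\mathcal{T}$ and almost every $\bt_1\in\mathcal{T}$, the diagonal matrix
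\[
\bLam\triangleq\bSig^{(\uE)}_{\bS}(\bA^T\bt_1)\left[\bSig^{(\uE)}_{\bS}(\bA^T\bt_2)\right]^{-1}
\]
has distinct diagonal entries. The same holds for almost every pair $(\bt_1,\bt_2)\in\mathcal{T}\times\mathcal{T}$. At each such pair, the eigenvectors of $\bSig^{(\uE)}_{\bX}(\bt_1)[\bSig^{(\uE)}_{\bX}(\bt_2)]^{-1}$ determine the columns of $\bA$ up to order and scale. \textup{[See Appendix \ref{ThProof} for the proof.]}
\end{Theorem}
Uniqueness of the joint diagonalizer follows. If $\bB$ is invertible and both matrices $\bB\bSig^{(\uE)}_{\bX}(\bt_i)\bB^T$ are diagonal, then so is $\bB\bSig^{(\uE)}_{\bX}(\bt_1)[\bSig^{(\uE)}_{\bX}(\bt_2)]^{-1}\bB^{-1}$. The columns of $\bB^{-1}$ are then the eigenvectors in the theorem.

\section{Gaussian-MTICA}
\label{Gauss}
\subsection{The Gaussian MT-covariance}
Orthogonality gives $\uG(\bU\bs;\bt,\tau)=\uG(\bs;\bU^T\bt,\tau)$. Up to a constant factor, this is the weight (\ref{Weight}) with $a=1/(2\tau^2)$ and $\bth=\bU^T\bt/\tau^2$. Now $\Theta=\R^p$, so for every $\bt\in\R^p$
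\begin{equation}
\label{GaussCov}
\bSig^{(\uG)}_{\bS}(\bU^T\bt,\tau)=\bD_a(\bU^T\bt/\tau^2),\qquad
\bSig^{(\uG)}_{\bZ}(\bt,\tau)=\bU\,\bD_a(\bU^T\bt/\tau^2)\,\bU^T.
\end{equation}

\subsection{Identifiability from one test-point}
The following contains Theorem 4 of \citet{TH}, on which their Gaussian-MTICA algorithm rests.
\begin{Theorem}
\label{GaussTh}
Suppose that no two sources are Gaussian, and fix any $\tau>0$. For almost every $\bt\in\R^p$, the diagonal matrix $\bSig^{(\uG)}_{\bS}(\bU^T\bt,\tau)$ has distinct diagonal entries. At each such $\bt$, the unit eigenvectors of $\bSig^{(\uG)}_{\bZ}(\bt,\tau)$ determine the columns of $\bU$ up to order and sign. \textup{[See Appendix \ref{ThProof} for the proof.]}
\end{Theorem}

\section{Comparison with the earlier proof}
\label{Compare}
The only earlier proof of these almost-everywhere statements that we know is that of \citet{TH}. For each family of weights it has three stages.
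(1) The transform preserves Gaussianity in both directions (their Lemmas 1 and 2).
(2) A variable whose MT-variance is constant on an interval is Gaussian (their Theorems 1 and 3). This is shown by integrating the variance twice and invoking the theorem that a moment generating function near the origin determines the law.
(3) Since a non-Gaussian MT-variance is constant on no interval, two source variances are said to differ almost everywhere (their Appendices D and F).

The third stage needs more than the property it quotes. If $C\subset\R$ is a closed nowhere dense set of positive measure, then $f=1+\mathrm{dist}(\cdot,C)$ is constant on no interval, yet $f(\theta_1)=f(\theta_2)$ throughout $C\times C$. The standard repair adds a further stage: extend the moment generating function to a complex strip, deduce that $K''$ is real-analytic, and apply the identity theorem.

Our proof shares with theirs the reduction to pairs of sources and the elementary step of undoing the weight. The second stage and the repair are both replaced by the two uses of Taylor's formula in Appendix \ref{LevelProof}. We never determine $K$ on an interval, and we use only that it is smooth. The one uniqueness theorem that remains, for characteristic functions, also underlies the usual proof of the theorem invoked in the second stage.

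Their Theorems 1 and 3 now follow at once. If $K''$ is constant on an interval, then $Y$ is Gaussian by Lemma \ref{Level}. Conversely, if $Y$ is Gaussian with variance $\sigma^2$, completing the square in (\ref{Tilt}) gives $K''\equiv\sigma^2/(1+2a\sigma^2)$. This formula also shows that the hypothesis on the sources cannot be dropped. Two Gaussian sources of unit variance give equal diagonal entries at all test-points in both theorems.

\section{Conclusion}
\label{Concl}
Both identifiability theorems of MTICA were reduced to the countability of the level sets of one scalar function. Countability was proved from the derivatives of that function at a single point. The argument places no density assumption on the sources, and for Gaussian weights it places no moment assumption on them either.

\appendix
\section{Proof of Lemma \ref{Level}}
\label{LevelProof}
Suppose that $\theta$ is a non-isolated point of the level set. Then $c=K''(\theta)>0$. Put $m=K'(\theta)$. We show that $Y$ is Gaussian.

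If $K''$ had a nonzero derivative at $\theta$, of least order $r\geq1$, Taylor's formula would give $K''(\theta+h)-c=bh^r+o(h^r)$ with $b\neq0$, and $\theta$ would be isolated. Hence $K^{(n)}(\theta)=0$ for all $n\geq3$.

The functions $K(\theta+h)-K(\theta)-mh$ and $ch^2/2$ thus have the same value and derivatives at $h=0$. By the chain rule, so do their exponentials. By (\ref{Moments}), the odd central moments of $Q_\theta$ vanish, and the one of order $2k$ equals $(2k)!\,(c/2)^k/k!$. As in the classical method of moments, put $x=s(y-m)$ in Taylor's inequality $|e^{ix}-\sum_{l<2n}(ix)^l/l!|\leq x^{2n}/(2n)!$ and integrate. For every real $s$,
\[
\left|\int e^{is(y-m)}\,Q_\theta(dy)-\sum_{k=0}^{n-1}\frac{(-cs^2/2)^k}{k!}\right|\leq\frac{(cs^2/2)^n}{n!}\longrightarrow0\qquad(n\to\infty).
\]
So the integral equals $e^{-cs^2/2}$, and $Q_\theta=N(m,c)$.

By (\ref{Tilt}), $P_Y$ then has a density proportional to $\exp\left(ay^2-\theta y-(y-m)^2/(2c)\right)$. Integrability forces the coefficient of $y^2$ in the exponent to be negative, so $Y$ is Gaussian. \qed

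\section{Proof of Proposition \ref{Separate}}
\label{SeparateProof}
Take two different indices $j,k$, labelled so that $S_k$ is not Gaussian. The set
\[
\left\{\bth\in\Theta:K_k''(\theta_k)=(d_k/d_j)K_j''(\theta_j)\right\}
\]
is closed in $\Theta$, hence Borel. When all coordinates other than $\theta_k$ are fixed, Lemma \ref{Level} leaves only countably many values of $\theta_k$. The set is therefore null by Fubini's theorem, and there are finitely many pairs. \qed

\section{Proofs of Theorems \ref{ExpTh} and \ref{GaussTh}}
\label{ThProof}
For Theorem \ref{ExpTh}, fix $\bt_2$ and apply Proposition \ref{Separate} with $a=0$ and with $d_k$ the diagonal entries of $\bD_0(\bA^T\bt_2)$. The invertible linear change $\bth=\bA^T\bt_1$ preserves null sets, which gives the first claim. The exceptional pairs form a closed subset of $\mathcal{T}\times\mathcal{T}$ with null sections, which gives the second. By (\ref{ExpCov}),
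\[
\bSig^{(\uE)}_{\bX}(\bt_1)\left[\bSig^{(\uE)}_{\bX}(\bt_2)\right]^{-1}=\bA\bLam\bA^{-1}.
\]
When the diagonal entries of $\bLam$ are distinct, the eigenspaces of this matrix are the lines spanned by the columns of $\bA$.

For Theorem \ref{GaussTh}, apply Proposition \ref{Separate} with $a=1/(2\tau^2)$ and all $d_k=1$, and make the invertible linear change $\bth=\bU^T\bt/\tau^2$. By (\ref{GaussCov}), for almost every $\bt$ the diagonal entries are distinct, and the eigenspaces of $\bSig^{(\uG)}_{\bZ}(\bt,\tau)$ are the lines spanned by the columns of $\bU$. \qed

\end{document}
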